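# An Entropy Law for Temporal Transfer in Coarse-Grained Advisory Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In advisory autonomy, a driver holds each instruction for a period that the designer cannot fix precisely. Temporal transfer learning covers a range of hold durations with a few policies, and its analysis assumes a linear generalization gap. We derive the limits of this transfer from the dynamics of an arbitrary single-input linear plant. The number of feedback gains needed to stabilize a fraction $1-\varepsilon$ of the hold durations up to $T$ is $e^{(1-\varepsilon)\kappa T}$, up to polynomial factors. Here $\kappa$ is the topological entropy of the plant minus its fastest growth rate. The same exponent determines how much timing error any causal policy can tolerate. For a string-unstable ring road, we also find the exact exponential rate at which a headway perturbation grows along the platoon under the best speed or acceleration guidance, for holds up to a quarter of the shortest amplified period. With exact timing, this rate is proportional to the hold duration. With any fixed timing error, it equals the rate obtained by driving at constant speed.

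## I. Introduction

A single well-controlled vehicle can damp stop-and-go waves. Advisory autonomy seeks this benefit from a human driver, who receives a target speed or acceleration and holds it for a duration $\delta$ [1], [2]. Drivers differ, so a deployed system must work for many values of $\delta$.

Cho, Li, Kim, and Wu [1] proposed to train at a few source durations and transfer the policies zero-shot to the rest. Their work raises two questions: how many source policies are needed, and whether held guidance can match an automated vehicle (AV). They answer the first under an assumed linear generalization gap and study the second by simulation.

We answer both at exponential scale for the dynamics linearized about uniform flow. The contributions are threefold:

- **Number of policies.** We determine the exact growth rate of the number of policies needed, for every single-input plant and every required decay rate (Theorem 1). Zero-shot transfer from almost evenly spaced sources attains it.
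- **Timing tolerance.** When the hold varies between instructions, the same exponent limits all causal policies, including nonlinear and adaptive ones (Theorem 2).
- **Wave amplification.** On the ring, we find the optimal amplification per vehicle as a function of hold duration and timing precision (Theorem 3).

## II. Related Work

### A. Advisory Autonomy

Sridhar and Wu [2] introduced piecewise-constant guidance. Li, Dong, and Wu [3] gave sufficient Lyapunov conditions for it to stabilize the linearized ring, and we use their car-following model. Seiler, Pant, and Hedrick [4] used a Bode-type integral to show that certain linear vehicle strings must amplify disturbances. Theorem 3 optimizes over all causal guidance and gives the exact exponent.

### B. Transfer Learning and Covers of Control Tasks

Model-based transfer learning [5] also uses a linear gap model. Preiss and Sukhatme [6] introduced suboptimal covering numbers and found logarithmic growth for a scalar linear-quadratic family. Cho *et al.* [7] recently bounded the number of sources in terms of local rates of performance loss, which are assumed or estimated. Theorem 1 computes a covering number from the spectrum of the plant, and its lower bound does not depend on the training procedure.

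### C. Uncertain Timing and Fundamental Limits

Work on aperiodic sampling mainly provides stability certificates and synthesis conditions [8], [9]. Exact matrix inequalities are known for i.i.d. intervals [10]. Converse bounds are known for clock offsets in scalar plants [11] and for constant delays under linear time-invariant control [12]. Analytic interpolation has been used to guarantee delay margins [13].

The sum of the unstable growth rates governs data-rate and signal-to-noise limits [14], [15]. To our knowledge, the exponent found here, which omits the largest rate, is new. We borrow the quotient norm of Sarason's interpolation theory [16] and the use of outer functions in noise shaping [17].

## III. Coarse-Grained Control

### A. Held Guidance

Consider a real plant with a scalar input,
$$\dot x=Ax+bu,\qquad u(t)=u_k\quad\text{for } t_k\le t<t_{k+1},\qquad t_0=0 .$$
For $0\le\eta<\delta$, a schedule $(t_k)$ is *$(\delta,\eta)$-admissible* if $|t_{k+1}-t_k-\delta|\le\eta$ for all $k$. A *causal policy* chooses $u_k$ as an arbitrary function of $x(0),t_1,\dots,t_k$. It therefore knows the whole past, but not when the current hold will end. A *gain* is a policy $u_k=Lx(t_k)$.

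### B. Guidance Type

On a single-lane ring, vehicle $0$ is guided and vehicles $1,\dots,N$ follow it. Their headway and speed deviations satisfy
$$\dot d_j=v_{j-1}-v_j,\qquad \dot v_j=\alpha_1d_j-\alpha_2v_j+\alpha_3v_{j-1},\tag{1}$$
with $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. The transfer function between consecutive speeds is
$$G(s)=\frac{\alpha_3s+\alpha_1}{s^2+\alpha_2s+\alpha_1}.$$

**Speed guidance** ($p=1$) sets $v_0=u$, so the advised speed is reached immediately.

**Acceleration guidance** ($p=2$) sets $\dot v_0=u$.

## IV. Temporal Transfer

### A. Problem Definitions

Fix a required decay rate $\sigma\ge0$. The case $\sigma=0$ is plain stabilization. *Task $\delta$* uses the schedule $t_k=k\delta$. The performance of a gain on this task is its decay rate
$$J^L(\delta)=-\frac1\delta\log\operatorname{spr}\Big(e^{A\delta}+\int_0^\delta e^{At}\,dt\;bL\Big),$$
where $\operatorname{spr}$ is the spectral radius.

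**Definition 1 (Transfer complexity).** A gain *solves* task $\delta$ if $J^L(\delta)>\sigma$. Let $K^*(\varepsilon,T)$ be the least number of gains that together solve a subset of $(0,T]$ of measure at least $(1-\varepsilon)T$.

A smooth closed loop has the local exponential decay rate of its linearization. Definition 1 therefore also covers smooth memoryless policies, such as neural networks, that regulate a nonlinear plant to a given equilibrium. A policy with a clock could measure a constant $\delta$, so for general policies we let the hold vary.

**Definition 2 (Timing tolerance).** A causal policy *tolerates* $(\delta,\eta)$ if there are $C$ and $\sigma'>\sigma$ such that
$$|x(t)|+|u(t)|\le Ce^{-\sigma't}|x(0)|$$
for all initial states and admissible schedules. Let $\eta^*(\delta)$ be the supremum of the $\eta$ tolerated by some causal policy, or $0$ if there is none.

### B. Modeling Assumptions

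**Assumption 1.** The matrix $A$ has an eigenvalue with real part at least $-\sigma$, and all such eigenvalues are controllable.

If the first condition fails, the zero gain solves every task. If the second fails, no gain solves any.

We include the held instruction in the state. Put $u_{-1}=0$ and
$$\xi=e^{\sigma t}\begin{pmatrix}x\\u\end{pmatrix},\quad H=\begin{pmatrix}A&b\\0&0\end{pmatrix}+\sigma I,\quad \mathbf e=\begin{pmatrix}0\\1\end{pmatrix},\quad q_k=e^{\sigma t_k}(u_k-u_{k-1}).$$
Then $\dot\xi=H\xi$ during holds, and $\xi$ jumps by $q_k\mathbf e$ at $t_k$.

Call an eigenvalue of $H$ *critical* if its real part is nonnegative. List the critical eigenvalues with multiplicity as $\lambda_1,\dots,\lambda_n$, with real parts $a_1\ge\dots\ge a_n$. Assumption 1 gives $n\ge2$. By the Hautus test, the component of $\mathbf e$ in the critical spectral subspace is cyclic for $H$ on that subspace. Define
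$$\kappa=a_2+\dots+a_n,\qquad \Omega=\max_i|\operatorname{Im}\lambda_i|,\qquad w_i=e^{-\lambda_i\delta}.$$

### C. Source Policies

A policy designed for one hold transfers well if $H$ can be recovered from $e^{-H\delta}$ by a small analytic function. For a power series $y(w)=\sum_j y_jw^j$, write $\|y\|_r^2=\sum_j r^{2j}|y_j|^2$.

**Lemma 1 (Transfer from one source).** *Let $r>1$, and let $f$ be analytic with $|f|\le\mu$ on $|w|<r$. Suppose $f(e^{-s\delta})-s$ vanishes at $\lambda_1,\dots,\lambda_n$, with multiplicity. Then one gain tolerates $(\delta,\eta)$ for every $\eta<\min\{\delta,\ \mu^{-1}\log r\}$.*

*Proof.* By symmetrizing, we may take $f$ to have real coefficients. The modes of $A$ with real part below $-\sigma$ decay fast enough whenever $u$ does. We may therefore discard them and assume that all eigenvalues of $H$ are critical.

Put $W=e^{-H\delta}$. Then $H=f(W)$, so $\mathbf e$ is cyclic for $W$. Hence
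$$\|\xi\|=\min\{\|y\|_r:\ y(W)\mathbf e=\xi\},$$
with the minimum over real series, is a Hilbert norm. Multiplying $y$ by $f$ shows that $\|H\|\le\mu$. Replacing $y$ by $(y-y(0))/w$ shows that
$$\min_{q\in\mathbb R}\|W^{-1}(\xi+q\mathbf e)\|\le\|\xi\|/r .$$
The minimizing vector $\xi+q\mathbf e$ is linear in $\xi$ and independent of its last coordinate, so it defines a gain. Under this gain, an update followed by a hold of length $\delta+\tau$ multiplies the norm by at most $e^{|\tau|\mu}/r<1$. ∎

This gain solves a linear-quadratic problem at the source task alone. It drives the critical part of $\xi$ to zero with the least value of $\sum_{k\ge1}r^{2k}q_k^2$.

### D. Theoretical Analysis for Optimal Temporal Transfer

**Theorem 1 (The number of source policies).** *Under Assumption 1, for each $\varepsilon\in(0,1)$,*
$$\log K^*(\varepsilon,T)=(1-\varepsilon)\,\kappa T+O(\log T)\qquad(T\to\infty).$$
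*The upper bound is attained by the source policies of Lemma 1.*

The proof is in Appendix B. It allows complex eigenvalues, Jordan blocks, and feedback from stable modes.

A generalization gap of fixed slope would give every source a fixed transfer radius, so $O(T)$ sources would suffice. Theorem 1 rules this out whenever $\kappa>0$. The even spacing proposed in [1] nevertheless remains optimal up to polynomial factors, provided the sources avoid an exceptional set of finite measure.

**Theorem 2 (Timing tolerance of all causal policies).** *Let Assumption 1 hold.*

*(i) There is an absolute constant $C$ such that, with $M=Cn^3(1+a_1\delta)$,*
$$\eta^*(\delta)\le M\,\delta e^{-\kappa\delta}\quad\text{if }\Omega\delta<\pi,\qquad\quad \eta^*(\delta)\ge M^{-1}\delta e^{-\kappa\delta}\quad\text{if }\Omega\delta\le\pi/2 .$$

*(ii) For any $\Omega$, $\log\eta^*(\delta)=-\kappa\delta+O(\log\delta)$ as $\delta\to\infty$ outside a set of finite measure.*

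*The lower bounds on $\eta^*$ are attained by gains.*

The proof is in Appendix C. If the critical spectrum is real, part (i) applies at every hold duration.

## V. Single-Lane Ring

### A. Transfer Under the Two Guidance Types

Suppose $G$ has no pole–zero cancellation, and let its poles have real parts $-\mu_1,-\mu_2$. The transfer function $G^N/s^{p-1}$ from $u$ to $v_N$ has degree equal to the state dimension, so the ring is controllable. The eigenvalues of $H$ are $\sigma$, repeated $p$ times, and the poles of $G$ shifted by $\sigma$, each repeated $N$ times. Thus
$$\kappa=(p-1)\sigma+N\big[(\sigma-\mu_1)^++(\sigma-\mu_2)^+\big],$$
where $z^+=\max(z,0)$.

For $0<\sigma<\min_i\mu_i$, one speed policy solves every task, whereas acceleration guidance needs $e^{(1-\varepsilon)\sigma T+O(\log T)}$ policies. This is consistent with the easier transfer of speed guidance observed in [1]. If the required rate exceeds the drivers' own, both guidance types have an exponent that grows linearly in $N$.

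### B. Wave Amplification

We next ask how large a wave becomes before it decays. Assume that the drivers are string unstable:
$$\omega_c^2:=2\alpha_1+\alpha_3^2-\alpha_2^2>0 .$$
Then $|G(i\omega)|>1$ exactly for $0<|\omega|<\omega_c$. Put
$$\gamma=\max_\omega\log|G(i\omega)|,\qquad h(c)=\frac1{2\pi}\int_{\mathbb R}\big(\log|G(i\omega)|-c\big)^+d\omega .$$
The function $h$ is continuous and strictly decreasing on $[0,\gamma]$, with $h(\gamma)=0$.

Start with $d_1(0)=1$ and all other state coordinates zero. Define the optimal peak
$$P_N(\delta,\eta)=\inf_{\text{causal policies}}\ \ \sup_{\text{admissible schedules}}\ \ \sup_{0\le j\le N,\ t\ge0}|v_j(t)| .$$

**Theorem 3 (Optimal amplification per vehicle).** *Fix $0<\delta\le\pi/(2\omega_c)$. Let $0\le\eta_N\le\delta/2$ and suppose $N^{-1}\log(1/\eta_N)\to R\in[0,\infty]$. For both guidance types,*
$$\lim_{N\to\infty}\frac1N\log P_N(\delta,\eta_N)=\Gamma(\delta,R):=\min\{c+\delta h(c):\ 0\le c\le\gamma,\ \delta h(c)\le R\}.$$

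The proof is in Appendix D. The constraint has the form of reverse water-filling at level $c$. Since $h$ is $(\omega_c/\pi)$-Lipschitz, the objective increases with $c$. This gives three conclusions.

- **Exact timing.** Here $\Gamma=\delta h(0)>0$. An AV can take $\delta\to0$ and remove the exponential growth, so $\delta h(0)$ is the exact cost of holding instructions.
- **Fixed timing error.** For any fixed $\eta\in(0,\delta/2]$, we have $\Gamma=\gamma$. No policy has a better exponent than driving at constant speed.
- **Required precision.** The exact-timing exponent is attained if and only if $\eta_N\le e^{-N\delta h(0)+o(N)}$.

## VI. Conclusion

One spectral quantity determines both the number of policies needed across hold durations and the timing error that any policy can tolerate. On the ring, the Bode plot of the human drivers determines the gap between held guidance and automation.

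These results concern linearized dynamics with one input. Theorem 3 is asymptotic in $N$ and allows subexponential improvements, so it does not conflict with the gains simulated in [1] for 22 vehicles. We leave open the cases of several coupled inputs, saturated nonlinear waves, and wave amplification under longer holds.

## Appendix A: Auxiliary Lemmas

The letter $C$ denotes positive constants that may change between occurrences. Write $\hat q(s)=\sum_{k\ge0}q_ke^{-st_k}$.

**Lemma 2 (One displaced update).** *Fix a causal policy and an initial state. Let $Q$ be the supremum of $|q_k|$ over $k\ge1$ and all $(\delta,\eta)$-admissible schedules. Suppose $0<Q<\infty$ and $0<\tau\le\eta$. Then there are two admissible schedules, first differing at $t_k'=t_k\pm\tau$, such that $|q_k|\ge2Q/3$ and*
$$\hat q(s)-\hat q'(s)=q_ke^{-st_k'}\big(e^{\pm s\tau}-g(e^{-s\delta})\big)\qquad(\operatorname{Re}s>0).$$
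*Here primes refer to the second schedule, and $g$ is a power series with coefficients of modulus at most $3$.*

*Proof.* Choose a schedule and $k\ge1$ with $|q_k|\ge2Q/3$. For at least one sign, $t_k'-t_{k-1}$ is an admissible hold. Continue both $t_0,\dots,t_{k-1},t_k$ and $t_0,\dots,t_{k-1},t_k'$ with the times $t_k'+j\delta$, $j\ge1$. Both schedules are admissible. By causality, $q_k$ keeps its value in the first, and all earlier increments agree. Take
$$g(w)=q_k^{-1}\Big(q_k'+\sum_{j\ge1}(q'_{k+j}-q_{k+j})w^j\Big).\qquad∎$$

Next let $\psi(w)=\Psi(-\delta^{-1}\log w)$, with the principal logarithm, and let $\nu(t)=\pi^{-1}\operatorname{Im}\psi(-t+i0)$. We use three choices of $\Psi$.

- For $\Psi(s)=s$, we have $\nu=-1/\delta$.
- For $\Psi(s)=e^{\pm s\tau}$ with $\theta=\tau/\delta\in(0,1/2]$, $\nu$ has constant sign and $|\nu(t)|\ge\frac2\pi\theta t^\theta$ on $(0,1]$.
- For $\Psi_0(s)=\beta s^p/(s+\beta)$ with $\beta>0$, the ratio $\operatorname{Im}\Psi_0(s)/\operatorname{Im}s$ is $\beta^2/|s+\beta|^2$ if $p=1$ and $\beta(1-\beta^2/|s+\beta|^2)$ if $p=2$. Thus $\nu$ is bounded. On $(0,1]$ it has constant sign and $|\nu(t)|\ge C^{-1}(1+\log^2t)^{-1}$. For this choice we require $\rho<e^{\beta\delta}$ below.

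**Lemma 3 (Approximation across the branch cut).** *Let $S$ be analytic on $|w|<\rho$, continuous on the closed disc, and real on the real axis. Suppose $|S|\le1$ and $S$ has no zero on $[-\rho,0]$.*

*(i) Let $g$ be analytic on the closed disc, and let $S$ have no zero on $|w|=\rho$. If $(g-\psi)/S$ has no poles in the slit disc and has modulus at most $B$ on $|w|=\rho$, then*
$$\Big|\int_0^\rho\frac{\nu(t)}{S(-t)}\,dt\Big|\le\rho B .$$

*(ii) Let $\nu$ be bounded, and put $\mathcal I=\|\nu\|_\infty\int_0^\rho dt/|S(-t)|$. There is a function $g$, analytic on $|w|<\rho$ with real coefficients, such that*
$$|g(w)-\psi(w)|\le\frac{\mathcal I\,|S(w)|}{\operatorname{dist}(w,[-\rho,0])},\qquad \max_{|w|\le r}|g|\le\frac{2\big(\rho\sup_{|w|=\rho}|\psi|+\mathcal I\big)}{\rho-r}\quad(r<\rho).$$

*Proof.* Part (i) is Cauchy's theorem on the slit disc. The jump of $\psi$ is $2\pi i\nu$, and the origin contributes nothing because $\psi=O(|w|^{-1/2})$.

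For (ii), put
$$g(w)=\psi(w)+S(w)\int_0^\rho\frac{\nu(t)\,dt}{S(-t)(w+t)} .$$
By Plemelj's formula, the jumps of the two terms cancel on $(-\rho,0)$. Near the origin, apply Cauchy's formula to $\psi/S$ on a small slit disc of radius $\rho_0$. It expresses $g/S$ as a Cauchy integral over $|w|=\rho_0$ plus an integral over $t\ge\rho_0$, so $g$ is analytic there too.

The first bound is immediate. For the second, note that $|\rho'^2-w^2|=2\rho'|\operatorname{Im}w|$ on $|w|=\rho'$. Apply the maximum principle to $(\rho'^2-w^2)g(w)$ and let $\rho'\uparrow\rho$. ∎

**Lemma 4 (Exponential polynomials).** *Let $V$ be the solution space of a scalar homogeneous linear differential equation with constant coefficients. The nonzero members of $V$ have a uniformly bounded number of zeros in any unit interval. For nonzero $P\in V$, let $\alpha(P)$ be the largest real part of its exponents. Then*
$$\log|P(t)|=\alpha(P)t+O(\log t)$$
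*as $t\to\infty$ outside a set of finite measure.*

*Proof.* Let $m=\dim V$ and normalize $\max_{[0,1]}|P|=1$. The functions $P,\dots,P^{(m-1)}$ have no common zero. By compactness there is $\epsilon>0$, depending only on $V$, with the following property: on each subinterval of $[0,1]$ of length $\epsilon$, the real or imaginary part of one of these functions has modulus at least $\epsilon$ throughout. Rolle's theorem and translation invariance give the first claim.

For real $\phi$ and $k\ge1$, the standard sublevel estimate says that $|\phi^{(k)}|\ge\epsilon$ on an interval implies $|\{|\phi|\le y\}|\le C_k(y/\epsilon)^{1/k}$. Hence $|\{t\in[0,1]:|P(t)|\le y\}|\le Cy^{1/m}$ for $y\le1$.

The translate $P(j+\cdot)$ has a coefficient, and hence a norm, of at least $e^{\alpha(P)j}/C$. Normalize it, take $y=j^{-2m}$, and sum the exceptional measures over $j$. This proves the lower bound on $|P|$. The upper bound is immediate. ∎

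Now let $\lambda_1,\dots,\lambda_m$ be either all the critical eigenvalues or, when $\kappa>0$, those with positive real part. In both cases $m\ge2$ and $|w_2\cdots w_m|=e^{-\kappa\delta}$. Put $\chi(w)=\prod_{i\le m}(w-w_i)$. When distinct $\lambda_i$ give distinct $w_i$, define
$$D_\delta(\Psi)=\frac1{2\pi i}\oint\frac{\Psi(s(\zeta))}{\chi(\zeta)}\,d\zeta .$$
The contour consists of one small circle about each distinct $w_i$, on which $s(\zeta)=\lambda_i-\delta^{-1}\log(\zeta/w_i)$. Since $m\ge2$, we have $D_\delta(1)=0$. Let $\|\Psi\|$ be the supremum of $|\Psi|$ within distance $1/\delta$ of $\lambda_1,\dots,\lambda_m$.

**Lemma 5 (Long holds).** *There are a constant $C$ and a set $E\supset(0,2]$ of finite measure, depending only on the $\lambda_i$, such that for $\delta\notin E$:*

*(a) $|D_\delta(\Psi)|\le\delta^Ce^{\kappa\delta}\|\Psi\|$.*

*(b) There is a polynomial $f$, bounded by $\delta^Ce^{\kappa\delta}$ on $|w|\le2$, such that $f(e^{-s\delta})-s$ vanishes at $\lambda_1,\dots,\lambda_m$ with multiplicity.*

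*(c) $|D_\delta(s)|\ge\delta^{-C}e^{\kappa\delta}$.*

*Proof.* By Lemma 4, outside a set of finite measure,
$$|w_i-w_j|\ge\delta^{-C_0}\max(|w_i|,|w_j|)\qquad\text{whenever }\lambda_i\ne\lambda_j .$$
Use circles of radius $\delta^{-C_0}|w_i|/3$. On the circle about $w_i$,
$$|\chi(\zeta)|\ge\delta^{-C}\prod_j\max(|w_i|,|w_j|)\ge\delta^{-C}|w_i|\,e^{-\kappa\delta}.$$
The length of the circle cancels the factor $|w_i|$, which proves (a). The same estimate proves (b), using Hermite's formula
$$f(w)=\frac1{2\pi i}\oint\frac{s(\zeta)}{\chi(\zeta)}\,\frac{\chi(\zeta)-\chi(w)}{\zeta-w}\,d\zeta .$$

For (c), we must exclude cancellation between the residues. Each residue is rational in $\delta$ and the $w_j$. Hence $D_\delta(s)=P_1(\delta)/P_2(\delta)$ for exponential polynomials $P_1,P_2$, and this identity extends to complex $\delta$.

Order eigenvalues with equal real parts by decreasing imaginary part. Let $\delta\to\infty$ along the ray $\arg\delta=-\vartheta$, for a small fixed $\vartheta>0$. Then $w_i/w_j\to0$ exponentially whenever $i<j$ and $\lambda_i\ne\lambda_j$. Put $\Pi=w_2\cdots w_m$, and compute $D_\delta(s)=D_\delta(s-\lambda_2)$ on circles of radius $|w_i|/2$.

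- A circle with $\lambda_i\notin\{\lambda_1,\lambda_2\}$ contributes $O(|w_2/w_i|)/|\Pi|$, which is exponentially smaller than $1/|\Pi|$.
- If $\lambda_1\ne\lambda_2$, the circle about $w_1$ contributes $\pm(\lambda_1-\lambda_2+o(1))/\Pi$. The circle about $w_2$ contributes $O(1/|\delta\Pi|)$.
- If $\lambda_1=\lambda_2$ has multiplicity $l\ge2$, substitute $\zeta=w_1y$. The residue of $(y-1)^{-l}\log y$ at $1$ is $\pm1/(l-1)$, so this circle contributes $\pm(1+o(1))/((l-1)\delta\Pi)$.

In all cases,
$$|\delta|^{-1}\log|P_1/P_2|\to\operatorname{Re}\big(e^{-i\vartheta}(\lambda_2+\dots+\lambda_m)\big).$$
In particular $P_1\not\equiv0$. For all small $\vartheta>0$, each $P_j$ is dominated on the ray by its lexicographically largest exponent. Letting $\vartheta\downarrow0$ therefore gives $\alpha(P_1)-\alpha(P_2)=\kappa$. Lemma 4 now gives (c) on the real axis. ∎

Below, $H_+$ is the restriction of $H$ to the spectral subspace of eigenvalues with positive real part. A subscript $+$ on a vector denotes its component in that subspace.

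## Appendix B: Proof for Theorem 1

Constants depend only on the plant, $\sigma$, and $\varepsilon$. Let $E$ be the union of the sets in Lemma 5 for the two lists of eigenvalues, enlarged by a bounded interval when needed.

*Upper bound.* Put $T_1=(1-\varepsilon)T+|E|$, which is at most $T$ for large $T$. By Lemmas 1 and 5(b), each source in $(0,T_1]\setminus E$ gives a gain that solves all tasks within distance $T^{-C}e^{-\kappa T_1}$ of it.

Divide $(0,T_1]$ into intervals of at most this length. Choose a source outside $E$ in each interval that contains one. This uses at most $T^Ce^{\kappa T_1}$ gains and solves $(0,T_1]\setminus E$, whose measure is at least $(1-\varepsilon)T$.

*Lower bound.* We may assume $\kappa>0$. Define $\chi$ and $D_\delta$ using the eigenvalues of $H_+$. Fix any gain $L$, and put
$$\ell=(-L,\,1),\qquad \phi(t)=\ell\,e^{-H_+t}\mathbf e_+ .$$
We show that $\phi$ is small but steep at every solved task, with constants independent of $L$.

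Suppose $L$ solves $\delta\notin E$, and let $Z=e^{H\delta}$. The closed-loop matrix $Z(I-\mathbf e\ell)$ has all its eigenvalues in the unit disc. Since $\ell\mathbf e=1$, the rank-one determinant identity gives
$$\ell(I-wZ)^{-1}\mathbf e=\frac{\det(I-wZ(I-\mathbf e\ell))}{\det(I-wZ)}=\frac{\chi(0)\,g(w)}{\chi(w)}.\tag{2}$$
Here $g$ is a ratio of boundedly many factors $1-zw$ with $|z|\le1$. Thus $g(0)=1$ and $|g|\le C$ on $|w|\le1/2$.

On the subspace of $H_+$, we have $(I-wZ)^{-1}=-W(w-W)^{-1}$ with $W=e^{-H_+\delta}$. On the complementary spectral subspace, $(I-wZ)^{-1}$ is analytic for $|w|<1$. Integrate (2) against $1$ and against $s(w)$ over the contour of $D_\delta$. Writing $\tilde g(s)=g(e^{-s\delta})$, we obtain
$$\phi(\delta)=-\chi(0)D_\delta(\tilde g),\qquad \phi'(\delta)=\chi(0)D_\delta(s\tilde g).$$

Moving the first contour to $|w|=1/2$ gives $|D_\delta(\tilde g)|\le C$. Also, $\|s(\tilde g-1)\|$ is exponentially small in $\delta$, because $g(0)=1$. Lemma 5(a) and (c) therefore give
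$$|\phi(\delta)|\le Ce^{-(a_1+\kappa)\delta},\qquad |\phi'(\delta)|\ge\delta^{-C}e^{-a_1\delta}.\tag{3}$$

The real function $\phi'$ lies in a fixed space of exponential polynomials. By Lemma 4, each interval $[j,j+1]$ splits into at most $C$ pieces on which $\phi$ is monotone. On each piece, the first bound in (3) shows that the integral of $|\phi'|$ over the solved tasks outside $E$ is at most $Ce^{-(a_1+\kappa)j}$. By the second bound, $L$ solves a subset of $[j,j+1]\setminus E$ of measure at most $j^Ce^{-\kappa j}$.

Put $T_0=(1-\varepsilon)T-|E|-1$. Any family of gains allowed in Definition 1 solves a subset of $[T_0,T]\setminus E$ of measure at least $1$. Each gain contributes at most $T^Ce^{-\kappa T_0}$. Hence $K^*(\varepsilon,T)\ge T^{-C}e^{\kappa T_0}$. ∎

## Appendix C: Proof for Theorem 2

*A necessary condition.* Suppose a causal policy tolerates $(\delta,\eta)$ with $\eta>0$. Choose $x(0)$ so that $e^{At}x(0)$ does not decay at any rate above $\sigma$.

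The number $Q$ of Lemma 2 is finite. It is also positive, since otherwise $u$ would be constant, hence zero, contrary to the choice of $x(0)$. Since $\xi$ is bounded, every admissible schedule satisfies
$$\xi_+(0^-)+\hat q(H_+)\mathbf e_+=\lim_{t\to\infty}e^{-H_+t}\xi_+(t)=0 .$$
Subtract these identities for the two schedules of Lemma 2, and use that $\mathbf e_+$ is cyclic. For each $\tau\in(0,\eta]$ we obtain a sign and a series $g$, with coefficients bounded by $3$, such that
$$e^{\pm s\tau}-g(e^{-s\delta})\ \text{ vanishes at the eigenvalues of }H_+,\text{ with multiplicity.}\tag{4}$$

*Part (i), upper bound.* Constants in part (i) are absolute. We use the Blaschke product
$$S(w)=\prod_{i:\,|w_i|<\rho}\frac{\rho(w_i-w)}{\rho^2-\bar w_iw}.\tag{5}$$
It has modulus $1$ on $|w|=\rho$ and is real on the real axis. Since $\Omega\delta<\pi$, it has no zero on $[-\rho,0]$, and $-\delta^{-1}\log w_i=\lambda_i$.

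Take $\rho=e^{-1/n}$ and $\tau=\eta/(2+a_1\delta)$. Then $\theta=\tau/\delta\le1/2$ and $a_1\tau\le1$. By (4), Lemma 3(i) applies with $B=Cn$ and gives
$$\theta\int_0^\rho\frac{t^\theta\,dt}{|S(-t)|}\le Cn .$$
For $0\le t\le t_*:=\rho|w_1|/(2n)$, the $i$th factor of $S(-t)$ has modulus at most
$$\frac{|w_i|}{\rho}\cdot\frac{1+1/(2n)}{1-1/(2n)} .$$
This quantity exceeds $1$ for each index omitted from (5). Hence $|S(-t)|\le Ce^{-(a_1+\kappa)\delta}$ on $[0,t_*]$. Also $t_*^{1+\theta}\ge C^{-1}n^{-3/2}e^{-a_1\delta}$. It follows that $\theta e^{\kappa\delta}\le Cn^{5/2}$, which gives the claimed bound on $\eta$.

*Part (i), lower bound.* Use (5) with $\rho=e^{2/n}$, so that all $n$ factors occur. Since $\Omega\delta\le\pi/2$, we have $\operatorname{Re}w_i\ge0$. For $z=w_i/\rho$ and $y=t/\rho\in[0,1]$,
$$\Big|\frac{z+y}{1+\bar zy}\Big|^2\ge\frac{|z|^2+y^2}{1+|z|^2y^2}\ge\max(|z|,y)^2 .$$
Consequently,
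$$\int_0^\rho\frac{dt}{|S(-t)|}\le\frac{\rho^n}{|w_3\cdots w_n|}\int_0^\infty\frac{dt}{\max(|w_1|,t)\max(|w_2|,t)}=e^2\big(2+(a_1-a_2)\delta\big)e^{\kappa\delta}.$$
Apply Lemma 3(ii) with $\Psi(s)=s$ and $r=e^{1/n}$. The resulting function satisfies the hypotheses of Lemma 1 with $\mu=Cn(1+a_1\delta)e^{\kappa\delta}/\delta$. That lemma gives the bound.

*Part (ii).* Constants now depend on the plant and $\sigma$. The lower bound follows from Lemmas 1 and 5(b). If $\kappa=0$, the upper bound is $\eta^*\le\delta$.

Otherwise, use the eigenvalues of $H_+$ in $D_\delta$, and let $\delta\notin E$ be large. By (4),
$$D_\delta(e^{\pm s\tau})=\frac1{2\pi i}\oint_{|w|=1/2}\frac{g(w)}{\chi(w)}\,dw=O(1).$$
For $\tau\le1$, Lemma 5(a) also gives
$$D_\delta(e^{\pm s\tau})=\pm\tau D_\delta(s)+O(\tau^2\delta^Ce^{\kappa\delta}).$$
Take $\tau=\min(\eta,\delta^{-C_1})$ with $C_1$ large. Lemma 5(c) then yields $\tau\le\delta^Ce^{-\kappa\delta}$. For large $\delta$ this forces $\tau=\eta$, which proves the bound. ∎

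## Appendix D: Proof for Theorem 3

Take $\sigma=0$, so that $q_k=u_k-u_{k-1}$. Write $\eta=\eta_N$ and $\beta=\alpha_1/\alpha_3$. Constants depend only on $G$ and $\delta$, and $N$ is large. The Laplace transform of (1) gives
$$\hat v_j=G^jU/s^p\quad(1\le j\le N),\qquad U=\Psi_0+\hat q,\qquad \Psi_0(s)=\frac{\beta s^p}{s+\beta}.\tag{6}$$

For $c\in[0,\gamma]$ and a radius $\rho$ near $1$, let $S_c$ be the outer function on $|w|<\rho$ that is positive at $0$ and satisfies
$$|S_c(\rho e^{-i\omega\delta})|=\min\{1,\ e^{cN}|G(i\omega)|^{-N}\},\qquad|\omega|\le\pi/\delta .$$
The logarithm of these boundary values is even, nonpositive, and $CN$-Lipschitz. Thus $S_c$ is real on the real axis, and is continuous and zero-free on the closed disc.

Put $X=e^{N\delta h(c)}$. Poisson's formula gives $S_c(0)=1/X$ and
$$S_c(-t)\le C/X\quad(0\le t\le1/N),\qquad S_c(-t)\ge1/X\quad(0\le t\le\rho).\tag{7}$$
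The first bound holds because the Poisson kernel at $-t$ is $1+O(t)$. For the second, $\delta\omega_c\le\pi/2$ implies that the boundary logarithm is supported on the right half-circle, where this kernel is at most $1$.

*Lower bound.* Let a policy have worst-case peak $P$. Since $\Gamma\le\gamma$, we may assume $P\le N^{-2}e^{\gamma N}$. Every hold lasts at least $\delta/2$, so $|u_k|\le CP$ for both guidance types. Hence $Q\le CP$, with $Q$ as in Lemma 2.

On the segment $s=1/N+i\omega$, $|\omega|\le\pi/\delta$, we have $\log|G(s)|=\log|G(i\omega)|+O(1/N)$. By (6),
$$|U(s)|\le CNP\,|G(i\omega)|^{-N},\qquad |U(s)-\Psi_0(s)-q_0|\le CNQ.\tag{8}$$
At a frequency maximizing $|G|$, the first bound is $O(1/N)$, while $|\operatorname{Im}\Psi_0|$ stays bounded away from zero. Since $q_0$ is real, the second bound gives $Q\ge1/(CN)$, and then $|q_0|\le CNQ$. Therefore $|U|\le CNQ$ on the whole segment.

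Set
$$c=N^{-1}\log\max(1,P/Q)\in[0,\gamma],\qquad \rho=e^{-\delta/N}.$$
The two bounds on $|U|$ combine to give $|U(s)|\le CNQ\,|S_c(e^{-s\delta})|$. For the schedule $t_k=k\delta$, the function $\hat q$ is a power series in $w=e^{-s\delta}$. Lemma 3(i), with $\Psi=\Psi_0$, and (7) now give
$$X\le N^CQ.\tag{9}$$

If $\eta>0$, apply Lemma 2 with $\tau=\eta$. The two speed trajectories agree before $\min(t_k,t_k')$, so on the segment
$$|\hat v_N-\hat v_N'|\le CNP\,e^{-t_k'/N}.$$
By (6), $|e^{\pm s\eta}-g(e^{-s\delta})|\le CN(P/Q)|G(i\omega)|^{-N}$. This difference is also at most $CN$, because $g$ has bounded coefficients. It is therefore at most $CN|S_c(e^{-s\delta})|$. Lemma 3(i) and (7) give
$$\eta X\le N^C,\tag{10}$$
which also holds trivially if $\eta=0$.

Finally, $P\ge Qe^{cN}/C$. Thus (9) and (10) imply
$$\tfrac1N\log P\ge c+\delta h(c)-o(1),\qquad \delta h(c)\le\tfrac1N\log(1/\eta)+o(1).$$
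Passing to subsequences along which $c$ converges proves $\liminf N^{-1}\log P_N\ge\Gamma(\delta,R)$.

*Upper bound.* For $u\equiv0$, Fourier inversion of (6) gives $|v_j|\le Ce^{\gamma N}$. This settles the case $R=0$.

Let $R>0$, and fix $c\in[0,\gamma]$ with $\delta h(c)<R$. Then $\eta X\to0$ exponentially. Set
$$\rho=e^{2/N},\qquad r=e^{1/N},\qquad S(w)=S_c(w)\Big(\frac{1-w}{1+\rho}\Big)^p .$$
Apply Lemma 3(ii) to $\Psi_0$ and to $\Psi(s)=s$. By (7), we obtain real power series $g_0$ and $f$, bounded by $CNX$ on $|w|\le r$. For $|\omega|\le\omega_c$, the point $w=e^{-i\omega\delta}$ is at distance $1$ from the cut, so
$$|g_0(w)-\Psi_0(i\omega)|+|f(w)-i\omega|\le CX|S(w)|.\tag{11}$$

The policy stores its planned increments as a power series and corrects the plan after each hold. With $\tau_k=t_{k+1}-t_k-\delta$, define
$$Y_0=-g_0,\qquad q_k=Y_k(0),\qquad \tilde Y_k=\frac{Y_k-Y_k(0)}{w},\qquad Y_{k+1}=e^{\tau_kf}\,\tilde Y_k .$$
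This policy is causal. For every admissible schedule,
$$\|Y_{k+1}\|_r\le e^{CN\eta X-1/N}\|Y_k\|_r\le e^{-1/(2N)}\|Y_k\|_r .$$
Thus $|q_k|$ and the suprema of $|Y_k|$ and $|\tilde Y_k|$ on the unit disc are at most $N^CXe^{-k/(2N)}$.

For $s=i\omega$ and $w=e^{-s\delta}$, telescoping the sequence $e^{-st_k}Y_k(w)$ gives
$$U(s)=\Psi_0(s)-g_0(w)+\sum_{k\ge0}e^{-st_{k+1}}\big(e^{\tau_kf(w)}-e^{\tau_ks}\big)\tilde Y_k(w).$$
By (11) and $N\eta X\to0$, it follows that $|U(i\omega)|\le N^CX|S(w)|$ for $|\omega|\le\omega_c$.

The Poisson integral of a $CN$-Lipschitz function differs from its boundary value by $O(\log N)$ at distance $O(1/N)$ from the boundary. Hence $|S(w)|\le N^C|\omega|^pe^{cN}|G(i\omega)|^{-N}$. Since $|G(i\omega)|\ge1$ for $|\omega|\le\omega_c$,
$$|\hat v_j(i\omega)|\le N^CXe^{cN}\qquad(|\omega|\le\omega_c,\ 1\le j\le N).$$
For $|\omega|\ge\omega_c$, we have $|G|^j\le|G|\le C/|\omega|$ and $|U/s^p|\le N^CX/|\omega|$.

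The increments decay geometrically, so $U$ is analytic near the closed right half-plane. The bound above shows that the singularity of $\hat v_j$ at $0$ is removable. Moreover $\hat v_j=O(|s|^{-2})$ in that half-plane. Fourier inversion therefore gives $|v_j(t)|\le N^CXe^{cN}$ for $1\le j\le N$.

Also $\sum_kq_k=U(0)=0$, so $|u_k|\le N^CXe^{-k/(2N)}$. Since $v_0$ is $u$ or its integral, $|v_0|\le N^CX$.

We conclude that $\limsup N^{-1}\log P_N\le c+\delta h(c)$. Because $h$ is continuous and strictly decreasing to $h(\gamma)=0$, the infimum of this bound over $\delta h(c)<R$ equals $\Gamma(\delta,R)$. ∎
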